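# Biased SGD Can Be Accelerated at Every Level of Relative Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demidovich, Malinovsky, Sokolov and Richtárik analyzed SGD under the Biased ABC assumption, which covers the usual models of a biased gradient estimator. Their complexity bounds are linear in the smoothness constant $L$. So are the best later bounds when the relative error of the estimator is a fixed constant. We show that, under the same assumption, power-law momentum with random restarts replaces $L$ by a weighted geometric mean of $L$ and the negative curvature of the objective. For strongly convex problems with condition number $\kappa$ and any fixed relative error $\alpha\in(0,1)$, the complexity falls from $\kappa$ to $\kappa^{2\pi/(3\pi-2\arcsin\alpha)}$, up to logarithms. For quadratic problems we determine the optimal linear rate of linear-span methods exactly. This shows that a recent lower bound of Vasin and Gasnikov has the right order on quadratics.

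## 1 Introduction

Stochastic gradient descent is often run with a direction whose mean differs from the gradient. Greedy sparsification, rounding and finite differences all have this effect (Ajalloeian and Stich, 2020; Beznosikov et al., 2020). Demidovich et al. (2023) placed the known models of such estimators under one assumption. They used it to analyze BiasedSGD, the iteration $x^{t+1}=x^t-\gamma g(x^t)$.

Their rates are those of unaccelerated gradient descent. With exact gradients, momentum does much better on convex and mildly nonconvex problems (Nesterov, 1983; Carmon et al., 2018). We ask how much of this advantage survives when the bias is not small.

The problem is $\min_{x\in\mathbb R^d}f(x)$, with the following regularity.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, and $f\ge f^*$ for some $f^*\in\mathbb R$.

We fix a number $\ell\in[0,L]$ such that
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle-\tfrac{\ell}{2}\|y-x\|^2\qquad\text{for all }x,y.\tag{1}$$
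This is no restriction, since $\ell=L$ always works. Convex functions have $\ell=0$. Assumption 1 also gives the standard bound $\|\nabla f(x)\|^2\le2L(f(x)-f^*)$.

An estimator is a random map $g:\mathbb R^d\to\mathbb R^d$, and each call to it uses fresh randomness. The *cost* of a method is its expected number of calls. The starting point is $x^0$, and $\delta^0=f(x^0)-f^*$.

## 2 Bias as an obstacle to acceleration

Repeated calls remove noise, but they leave bias unchanged. A typical hard case is $f(x)=\frac12\sum_j\lambda_j|x_j|^2$ on $\mathbb C^n=\mathbb R^{2n}$, with an estimator that rotates each coordinate of the gradient by an unknown angle. A method then faces a linear system whose spectrum lies in a sector, whereas classical momentum is tuned to a real interval.

When bias comes from compression, error feedback can correct it by using the uncompressed vector. We assume no such access. Our methods see only the values of $g$.

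## 3 Contributions

- We improve the nonconvex theorem of Demidovich et al. (2023, Theorem 3) under its own assumptions. Our bound is never worse in order. It is smaller by a power of $\max\{\ell/L,\ \varepsilon^2/(2L\delta^0)\}$, where $\varepsilon$ is the target gradient norm and the power depends on the quality of the estimator (Theorem 1).

- We obtain the corresponding improvement under the Polyak–Łojasiewicz condition (Theorem 2).

- For strongly convex functions, the cost is polynomially smaller than the condition number for every fixed relative error below one (Corollary 2). To our knowledge, this was not known for any fixed positive relative error.

- For quadratics, we find the exact optimal convergence factor of linear-span methods under relative error (Theorem 3). This settles, for quadratics, the sharpness question left open by Vasin and Gasnikov (2026).

## 4 Existing models and rates

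**Assumption 2 (Biased ABC; Demidovich et al., 2023).** For some $A,B,C,b,c\ge0$ and all $x$,
$$\langle\nabla f(x),\mathbb E g(x)\rangle\ge b\|\nabla f(x)\|^2-c,\qquad \mathbb E\|g(x)\|^2\le2A(f(x)-f^*)+B\|\nabla f(x)\|^2+C.$$

**Assumption 3 (Contractive estimator, or relative error).** For some $\alpha\in[0,1)$ and all $x$,
$$\mathbb E\|g(x)-\nabla f(x)\|^2\le\alpha^2\|\nabla f(x)\|^2 .$$

Assumption 3 implies Assumption 2. We keep it separate because the conversion loses constants, and here constants enter the exponent.

**Assumption 4 (Polyak–Łojasiewicz, PŁ).** For some $\mu>0$ and all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$.

We write $\kappa=L/\mu$. A $\mu$-strongly convex function satisfies Assumption 4 with $f^*=\min f$.

For $\varepsilon^2\ge3c/b$, Theorem 3 of Demidovich et al. (2023) reaches an expected squared gradient norm of $\varepsilon^2$ at cost
$$O\left(\frac{B+(A\delta^0+C)/\varepsilon^2}{b^2}\cdot\frac{L\delta^0}{\varepsilon^2}\right).\tag{2}$$
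Under Assumption 4 and for $\varepsilon\ge2c/(\mu b)$, their Theorem 4 reaches an expected function gap of $\varepsilon$ at cost
$$O\left(\frac{B+A/\mu+C/(\mu\varepsilon)}{b^2}\cdot\kappa\log\frac{2\delta^0}{\varepsilon}\right).\tag{3}$$
Their bounds for strongly convex functions are also at least linear in $\kappa$.

Acceleration has been studied for deterministic relative errors and strongly convex $f$. We omit logarithms in this paragraph. Gannot (2022) obtained cost $\sqrt\kappa$ for $\alpha=O(\kappa^{-1/2})$. For $\alpha\le1/3$, Vasin et al. (2025) obtained $\sqrt\kappa+\alpha\kappa$, and Vasin, Tyurin and Gasnikov (2026) improved this to $\sqrt\kappa+\alpha^2\kappa$. Tyurin et al. (2026) obtained $\sqrt{\kappa/(1-\alpha)}+\alpha^2\kappa/(1-\alpha)$ for all $\alpha<1$. For fixed $\alpha>0$, none of these improves on the order $\kappa$.

A *linear-span method* is one with $x^{t+1}\in x^0+\operatorname{span}\{g(x^0),\dots,g(x^t)\}$. Vasin and Gasnikov (2026, Theorem 4.1) constructed, for each $T$, a quadratic instance of Assumption 3 on which every such method satisfies
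$$\frac{\|x^T-x^*\|}{\|x^0-x^*\|}\ge\left(\frac{\hat\kappa^\nu-1}{\hat\kappa^\nu+1}\right)^T,\qquad \hat\kappa=\frac{1+\alpha}{1-\alpha}\,\kappa,\qquad \nu=\frac{\pi}{2(\pi-\arcsin\alpha)}.\tag{4}$$
Here $x^*$ is the minimizer. They left the sharpness of (4) open, even for quadratics with a fixed affine estimator.

## 5 New approach: power-law momentum with random restarts

### 5.1 Brief history

Yarotsky (2025) used power-law memory to accelerate unbiased SGD on quadratics. Our look-ahead step is that of Nesterov (1983). We compare each iterate with later ones, as Kim and Fessler (2021) do. In control language this is a noncausal multiplier of Zames and Falb (1968). Lessard et al. (2016) and Gannot (2022) applied multiplier methods to inexact gradients. Our Fourier estimate is the elementary direction of the theorem of Helson and Szegő (1960). Random epoch lengths appear in Lei and Jordan (2017). The weights that handle the constant $A$ follow Khaled and Richtárik (2023) and Demidovich et al. (2023).

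The new step is to match the momentum, the multiplier and the restart time. Together they yield a descent inequality in which the momentum acts only as a rotation through a bounded angle (Lemma 1).

### 5.2 Alignment

A single inequality captures what we need from the estimator.

**Definition 1.** Let $\rho\in(0,1]$ and $\varepsilon,\delta>0$. An estimator $h$ with $\mathbb E\|h(x)\|^2=O(1+\|x\|^2)$ is *$(\rho,\varepsilon,\delta)$-aligned* if there are $\beta_1\ge0$ and $\beta_2\in[0,\varepsilon^2/(2\delta)]$ such that, for all $x$,
$$\langle\nabla f(x),\mathbb Eh(x)\rangle\ge\frac\rho2\left(\|\nabla f(x)\|^2+\mathbb E\|h(x)\|^2\right)+\beta_1\left(\|\nabla f(x)\|^2-\varepsilon^2\right)-\beta_2\left(f(x)-f^*-\delta\right).\tag{5}$$

One can read $\rho$ as the cosine of the angle between the estimator and the gradient, at points with gradient norm at least $\varepsilon$ and gap at most $\delta$.

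**Claim 1.** *Let Assumption 1 hold.*

*(i) Let Assumption 2 hold, with $b\varepsilon^2>c$ and $\|\nabla f(x^0)\|>\varepsilon>0$. Put*
$$B_\varepsilon=B+\frac{2A\delta^0+C}{\varepsilon^2},\qquad\rho=\frac{b-c/\varepsilon^2}{\sqrt{B_\varepsilon}}.\tag{6}$$
*Then $\rho\in(0,1]$, and $h=g/\sqrt{B_\varepsilon}$ is $(\rho,\varepsilon,\delta^0)$-aligned with $\beta_2=\rho A/B_\varepsilon$.*

*(ii) Let Assumption 3 hold, and put $\rho=\sqrt{1-\alpha^2}$. Then $h=g/\rho$ is $(\rho,\varepsilon,\delta)$-aligned for all $\varepsilon,\delta>0$, with $\beta_1=\beta_2=0$.*

Throughout, we write
$$r_*=\frac{\arcsin\rho}{\pi}\in\left(0,\tfrac12\right].$$

### 5.3 The method

Fix $r\in[0,\frac12)$, a real number $N\ge1$ and a stepsize $\gamma>0$. Put $q=1-1/N$, with the convention $0^0=1$. Define $m_k\ge0$ by $(1-z)^{-r}=\sum_{k\ge0}m_kz^k$. A *run* from $y^0$ is the recursion
$$\bar y^t=y^t-\gamma q^t\sum_{s<t}m_{t-s}h^s,\qquad h^t=h(\bar y^t),\qquad y^{t+1}=\bar y^t-\gamma q^th^t.\tag{7}$$
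Runs are stopped at random times $\tau\ge1$ or $\sigma\ge0$, drawn independently of everything else, with
$$\mathbb P(\tau>n)=q^n\prod_{j=1}^n\left(1-\frac rj\right),\qquad\mathbb P(\sigma=n)=(1-q^2)q^{2n}\qquad(n\ge0).$$
The binomial series gives
$$\sum_{n\ge0}\mathbb P(\tau>n)z^n=(1-qz)^{r-1},\qquad\mathbb E\tau=N^{1-r},\qquad\mathbb E\sigma\le N.\tag{8}$$

> **Algorithm 1 (Restarted power-law momentum)**
>
> 1. Draw an independent index $J\in\{0,\dots,K-1\}$.
> 2. For $k=0,\dots,J-1$: draw $\tau$, start a run from $x^k$, and set $x^{k+1}=y^\tau$.
> 3. Draw $\sigma$, start a run from $x^J$, and return $\hat x=\bar y^\sigma$.

For a $(\rho,\varepsilon,\delta)$-aligned estimator and $r\in[0,r_*)$, we use the parameters
$$\begin{gathered}\eta=\rho-\sin\pi r,\qquad\hat\ell=\max\left\{\ell,\frac{\varepsilon^2}{2\delta}\right\},\qquad N=\left(\frac L{\hat\ell}\right)^{\frac1{1+r}},\qquad\gamma=\frac{\eta}{8L},\\ K=\left\lceil\frac{43L\delta}{\eta^2N\varepsilon^2}\right\rceil,\qquad\chi=\frac{\gamma}{(1-q^2)\cos\pi r},\qquad\mathbb P(J=k)\propto(1+\chi\beta_2)^{-k}.\end{gathered}\tag{9}$$

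With $N=1$, Algorithm 1 is BiasedSGD with a random output iterate. In general, a run makes the expected progress of about $N$ gradient steps at a cost of only $N^{1-r}$.

## 6 Convergence under the biased ABC assumption

Table 1 compares the results with earlier ones. All proofs are in the appendices.

| Setting | Earlier cost | Cost proved here | Result |
|---|---|---|---|
| Nonconvex | $L\delta^0/\varepsilon^2$ | $L^{\frac1{1+r}}\hat\ell^{\frac r{1+r}}\delta^0/\varepsilon^2$ | Theorem 1 |
| PŁ | $\kappa$ | $\kappa\,(\max\{\ell,\mu\}/L)^{\frac r{1+r}}$ | Theorem 2 |
| Strongly convex | $\kappa$ | $\kappa^{1/(1+r_*)}$ | Corollary 2 |
| Strongly convex quadratic, $A=C=c=0$ | $\kappa$ | $\kappa^{1/(1+2r_*)}$, optimal | Corollary 3 |

*Table 1. Costs for fixed $\rho\in(0,1)$ and fixed $r<r_*$, without constants and logarithms.*

### 6.1 General nonconvex case

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $b\varepsilon^2>c$ and $\|\nabla f(x^0)\|>\varepsilon>0$. Take $\rho$ and $h$ from Claim 1(i), and any $r\in[0,r_*)$. Then Algorithm 1, with parameters (9) and $\delta=\delta^0$, returns $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ at cost at most*
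$$\frac{45}{(\rho-\sin\pi r)^2}\cdot\frac{L\delta^0}{\varepsilon^2}\cdot\max\left\{\frac\ell L,\frac{\varepsilon^2}{2L\delta^0}\right\}^{\frac r{1+r}}.\tag{10}$$
*The same holds under Assumption 3, with $\rho$ and $h$ from Claim 1(ii).*

In this notation, (2) is of order $\rho^{-2}L\delta^0/\varepsilon^2$. So the choice $r=0$ recovers (2), and it covers every $\varepsilon^2>c/b$. At points with $\|\nabla f\|^2\le c/b$, Assumption 2 allows $g=0$.

The choice $\sin\pi r=\rho/2$ loses a factor of $4$ and gains the last factor of (10), which never exceeds one. For convex $f$ and $A=C=c=0$, the cost is $O\big((L\delta^0/\varepsilon^2)^{1/(1+r)}\big)$.

If $A$ or $C$ is positive, then $\rho$ decreases with $\varepsilon$, and so does the admissible $r$. When these terms come from noise, minibatching keeps the exponent fixed. The extra condition below is the first-moment bound of Bottou et al. (2018).

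**Corollary 1.** *In Theorem 1, suppose also that $c=0$ and $\|\mathbb Eg(x)\|\le M\|\nabla f(x)\|$ for all $x$. Put $r=\frac1\pi\arcsin\frac b{2M}$. With minibatches, the same accuracy is reached at cost*
$$O\left(\frac{M^2+B_\varepsilon}{b^2}\cdot\frac{L\delta^0}{\varepsilon^2}\cdot\max\left\{\frac\ell L,\frac{\varepsilon^2}{2L\delta^0}\right\}^{\frac r{1+r}}\right).$$

### 6.2 Convergence under the PŁ condition

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold, with $2\mu b\varepsilon>c$ and $0<\varepsilon<\delta^0$. Put*
$$\rho=\frac{b-c/(2\mu\varepsilon)}{\sqrt{B+A/\mu+C/(2\mu\varepsilon)}},$$
*and take any $r\in[0,r_*)$. Repeated use of Algorithm 1 returns $\hat x$ with $\mathbb Ef(\hat x)-f^*\le\varepsilon$ at cost at most*
$$\frac{45}{(\rho-\sin\pi r)^2}\cdot\kappa\left(\frac{\max\{\ell,\mu\}}{L}\right)^{\frac r{1+r}}\left\lceil\log_2\frac{\delta^0}\varepsilon\right\rceil.\tag{11}$$
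*The same holds under Assumption 3, with $\rho=\sqrt{1-\alpha^2}$.*

The choice $r=0$ recovers (3). If $C=c=0$, then $\rho$ does not depend on $\varepsilon$.

### 6.3 Strongly convex case

**Corollary 2.** *In Theorem 2, let $f$ be $\mu$-strongly convex, and suppose that $\rho<1$ and $\log\kappa\ge1/r_*$. For a suitable $r$, the cost is at most*
$$\frac{13}{1-\rho^2}\;\kappa^{\frac1{1+r_*}}\,\log^2\kappa\,\left\lceil\log_2\frac{\delta^0}\varepsilon\right\rceil.$$
*Under Assumption 3, the exponent equals $\frac{2\pi}{3\pi-2\arcsin\alpha}<1$.*

For $\alpha=\frac12$, this gives $\kappa^{3/4}$ in place of $\kappa$. The lower bound (4) is then $\kappa^{3/5}$. On quadratics we close this gap with a second method.

Let $E\subset\mathbb C\setminus\{0\}$ be a compact Jordan region, symmetric about the real axis. There is a unique conformal map $\Psi_E$ from the unit disc onto $(\mathbb C\cup\{\infty\})\setminus E$ that sends $0$ to $\infty$ and vanishes at a point $\xi_E\in(0,1)$. By uniqueness, $\Psi_E$ commutes with conjugation. We apply this to the convex set
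$$D=\bigcup_{\lambda\in[\mu,L]}\{\zeta\in\mathbb C:|\zeta-\lambda|\le\alpha\lambda\},$$
and write $\Psi=\Psi_D$ and $\xi=\xi_D$. Define real numbers $\psi_k$ and a linear-span method by
$$\frac1{\Psi(\xi z)}=\sum_{k\ge1}\psi_kz^k,\qquad x^t=x^0+\sum_{s<t}\psi_{t-s}\,g(x^s).\tag{12}$$

Conformal maps are a classical tool for designing linear solvers (Driscoll et al., 1998) and robust controllers (Khargonekar and Tannenbaum, 1985). Vasin and Gasnikov (2026) identified $D$ as the set of possible eigenvalues of an affine estimator. We show that (12) keeps its rate for all estimators, including nonlinear and random ones.

**Theorem 3.** *Let $0<\alpha<1$ and $0<\mu<L$. Consider quadratics $f$ with Hessian spectrum in $[\mu,L]$, and estimators satisfying Assumption 3.*

*(i) On every such instance and for every $T$, method (12) satisfies*
$$\mathbb E\|\nabla f(x^T)\|^2\le\frac{4(T+1)^2}{\alpha^2(1-\xi^2)}\,\xi^{2T}\|\nabla f(x^0)\|^2.$$

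*(ii) For every $T$, there is such an instance, with $\nabla f(x^0)\neq0$, on which every linear-span method satisfies $\|\nabla f(x^T)\|^2\ge\xi^{2T}\|\nabla f(x^0)\|^2$.*

*(iii) With $\hat\kappa$ and $\nu$ as in (4), $\ \xi\le\dfrac{36\hat\kappa^\nu-1}{36\hat\kappa^\nu+1}$.*

Thus $\xi$ is the optimal convergence factor, and the factor in (4) is sharp up to the constant $36$. In particular, on quadratics the fully accelerated factor $1-\Omega(\kappa^{-1/2})$ is attainable exactly when $\alpha=O(1/\log\kappa)$. The earlier sufficient condition was $\alpha=O(\kappa^{-1/4})$.

**Corollary 3.** *Fix $b,B>0$ with $\rho=b/\sqrt B<1$, and let $\kappa\ge2$ and $0<\varepsilon\le1/\kappa$. Consider the quadratics of Theorem 3 under Assumption 2 with $A=C=c=0$. The optimal worst-case cost for a linear-span method to reach $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon\|\nabla f(x^0)\|^2$ is*
$$\Theta\left(\kappa^{\frac1{1+2r_*}}\log\frac1\varepsilon\right),$$
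*with constants depending only on $\rho$.*

## 7 Limitations

For $\ell=L$, Theorems 1 and 2 have the same order as (2) and (3). No general improvement is possible there, because these orders are already optimal for exact gradients (Carmon et al., 2020; Yue et al., 2023).

For general strongly convex functions, the optimal exponent of $\kappa$ for linear-span methods lies between $1/(1+2r_*)$ and $1/(1+r_*)$. We do not determine it. When $\alpha\le\kappa^{-1/6}$, the bound $\sqrt\kappa+\alpha^2\kappa$ from Section 4 remains better than Corollary 2.

Both methods need the problem constants and store past estimates. We count only calls to the estimator.

## Appendix A. Alignment: proof of Claim 1

Both $f(x)-f^*$ and $\|\nabla f(x)\|^2$ are $O(1+\|x\|^2)$. So the growth condition of Definition 1 holds in both cases.

**(i)** Put $u=\nabla f(x^0)$. Since $\|u\|>\varepsilon$, Assumption 2 and the Cauchy–Schwarz inequality give
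$$(b-c/\varepsilon^2)\|u\|^2\le\langle u,\mathbb Eg(x^0)\rangle\le\sqrt{B_\varepsilon}\,\|u\|^2.$$
Hence $B_\varepsilon>0$ and $0<\rho\le1$.

Rescaling $g$ changes neither $\rho$ nor $A/B_\varepsilon$, so we may assume $B_\varepsilon=1$ and $h=g$. Then $b\ge\rho$, $B\le1$ and $A\le\varepsilon^2/(2\delta^0)$. Put $X=\|\nabla f(x)\|^2-\varepsilon^2$ and $Y=f(x)-f^*-\delta^0$. Assumption 2 becomes
$$\langle\nabla f(x),\mathbb Eh(x)\rangle\ge\rho\varepsilon^2+bX,\qquad\|\nabla f(x)\|^2+\mathbb E\|h(x)\|^2\le2\varepsilon^2+(1+B)X+2AY.$$
Subtracting $\rho/2$ times the second inequality from the first gives (5), with $\beta_1=b-\frac\rho2(1+B)\ge0$ and $\beta_2=\rho A$.

**(ii)** Expanding the square in Assumption 3 gives
$$2\langle\nabla f(x),\mathbb Eg(x)\rangle\ge\rho^2\|\nabla f(x)\|^2+\mathbb E\|g(x)\|^2.$$
Substitute $g=\rho h$ and divide by $2\rho$. ∎

## Appendix B. General nonconvex case

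### B.1 Key lemma

For the analysis, a run is continued forever, and $\tau$ and $\sigma$ select points on it.

**Lemma 1.** *Let Assumption 1 hold, and let $\mathbb E\|h(x)\|^2\le M_0^2(1+\|x\|)^2$ for all $x$. Consider a run from a square-integrable point $y^0$, with any $r\in[0,\frac12)$, $N\ge1$ and $\gamma>0$. Put $W=1/(1-q^2)\in[N/2,N]$, $\Gamma=\gamma N^{1+r}$, and*
$$U^2=\mathbb E\|\nabla f(\bar y^\sigma)\|^2,\qquad G^2=\mathbb E\|h^\sigma\|^2,\qquad I=\mathbb E\langle\nabla f(\bar y^\sigma),h^\sigma\rangle.$$
*Then $y^\tau$ and $\bar y^\sigma$ are square-integrable, and*
$$\mathbb Ef(y^\tau)-\mathbb Ef(y^0)\le-\frac{\gamma W}{\cos\pi r}\big(I-UG\sin\pi r\big)+\frac{\gamma^2W}{2}\big((1+r)L+5r\ell N^{1+r}\big)G^2,\tag{13}$$
$$\mathbb Ef(\bar y^\sigma)-\mathbb Ef(y^0)\le\Gamma UG+\frac\ell2\Gamma^2G^2.\tag{14}$$

**Proof.** For $t\ge0$, define
$$u^t=q^t\nabla f(\bar y^t),\qquad v^t=q^th^t,\qquad p^t=\sum_{s=0}^tq^{t-s}m_{t-s}v^s,$$
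and extend these sequences by zero to $t<0$. Norms and inner products of whole sequences are taken in the space of square-summable sequences indexed by $\mathbb Z$. By (7),
$$y^{t+1}-y^t=-\gamma p^t,\qquad\bar y^t=y^{t+1}+\gamma v^t.$$
The coefficients $q^km_k$ are nonnegative and sum to $N^r$. Therefore
$$\max\{\|y^t-y^0\|,\|\bar y^t-y^0\|\}\le\gamma N^r\sum_{s<t}\|v^s\|.\tag{15}$$

*Step 1: integrability.* Let $Z_t=1+\|y^0\|_{L^2}+\gamma N^r\sum_{s<t}\|v^s\|_{L^2}$. By (15), $\|v^t\|_{L^2}\le M_0q^tZ_t$. So $Z_{t+1}\le(1+\gamma N^rM_0q^t)Z_t$, and $Z_t$ is bounded.

It follows that $\sum_t\|v^t\|$, $\sum_t\|p^t\|$ and $\sup_t(\|y^t\|+\|\bar y^t\|)$ are square-integrable. Since $\nabla f$ grows at most linearly, all series below converge absolutely, both almost surely and in expectation. By the law of $\sigma$,
$$\mathbb E\|u\|^2=WU^2,\qquad\mathbb E\|v\|^2=WG^2,\qquad\mathbb E\langle u,v\rangle=WI.\tag{16}$$

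Steps 2–4 concern a fixed realization of the run.

*Step 2: comparison with later iterates.* Smoothness and (1), both applied at $\bar y^t$, give for every $y\in\mathbb R^d$
$$f(y^{t+1})-f(y)\le\langle\nabla f(\bar y^t),y^{t+1}-y\rangle+\frac{L\gamma^2}2\|v^t\|^2+\frac\ell2\|y-\bar y^t\|^2.\tag{17}$$

Write $(1-qz)^r=1-\sum_{k\ge1}a_kz^k$. Then $a_1=rq$ and $a_{k+1}=q\frac{k-r}{k+1}a_k$. So the weights $w_k=a_k-a_{k+1}$ are nonnegative, and $\sum_{k\ge j}w_k=a_j$. For any bounded sequence $\phi_t$ with increments $\Delta_t=\phi_{t+1}-\phi_t$, this gives
$$(\phi_{t+1}-\phi_t)+\sum_{k\ge1}w_k(\phi_{t+1}-\phi_{t+1+k})=\Delta_t-\sum_{j\ge1}a_j\Delta_{t+j}.\tag{18}$$

Add (17) at $y=y^t$ with weight $1$, and at $y=y^{t+1+k}$ with weight $w_k$ for each $k\ge1$. The total weight is $1+a_1\le1+r$. Apply (18) to $\phi_t=f(y^t)$ on the left and to $\phi_t=y^t$ on the right. Then multiply by $q^t$ and sum over $t\ge0$.

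On the left, the increment $f(y^{n+1})-f(y^n)$ has coefficient $q^n-\sum_{j=1}^na_jq^{n-j}$. This is the coefficient of $z^n$ in $(1-qz)^r/(1-qz)$, which equals $\mathbb P(\tau>n)$ by (8). So the left side is $\mathbb E_\tau f(y^\tau)-f(y^0)$, where $\mathbb E_\tau$ averages over $\tau$ only.

Using $q^t\le1$ in the nonnegative terms on the right, we obtain
$$\mathbb E_\tau f(y^\tau)-f(y^0)\le-\gamma\langle u,\tilde v\rangle+\frac{(1+r)L\gamma^2}2\|v\|^2+\frac\ell2R,\tag{19}$$
where
$$\tilde v^t=p^t-\sum_{j\ge1}a_jp^{t+j}\quad(t\in\mathbb Z),\qquad R=\sum_{t\ge0}\Big(\|y^t-\bar y^t\|^2+\sum_{k\ge1}w_k\|y^{t+1+k}-\bar y^t\|^2\Big).$$

*Step 3: the inner product.* For $|z|=1$,
$$\sum_{t\in\mathbb Z}\tilde v^tz^t=\frac{(1-q\bar z)^r}{(1-qz)^r}\sum_{t\ge0}v^tz^t.$$
Since $\operatorname{Re}(1-qz)>0$, the quotient equals $e^{i\varphi}$ for some $\varphi=\varphi(z)$ with $|\varphi|\le\pi r$. Hence
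$$|e^{i\varphi}\cos\pi r-1|^2=\cos^2\pi r-2\cos\pi r\cos\varphi+1\le\sin^2\pi r.$$
By Parseval's identity, $\|\tilde v\cos\pi r-v\|\le\|v\|\sin\pi r$. Consequently,
$$\langle u,\tilde v\rangle\cos\pi r\ge\langle u,v\rangle-\|u\|\|v\|\sin\pi r.\tag{20}$$

*Step 4: the remainder.* Young's convolution inequality gives $\|p\|\le N^r\|v\|$ and $\|p-v\|\le(N^r-1)\|v\|$. Also,
$$y^t-\bar y^t=\gamma(p^t-v^t),\qquad\bar y^t-y^{t+1+k}=\gamma(v^t+p^{t+1}+\dots+p^{t+k}).$$
Therefore
$$R\le\gamma^2\|v\|^2\Big((N^r-1)^2+N^{2r}\sum_{k\ge1}w_k(k+1)^2\Big).$$
Since $N^r-1\le rN$, the first term in the bracket is at most $rN^{1+r}$. For the second, summation by parts gives
$$\sum_{k\ge1}w_k(k+1)^2=4a_1+\sum_{k\ge2}(2k+1)a_k\le4\sum_{k\ge1}ka_k=4rqN^{1-r}.$$
So $R\le5r\gamma^2N^{1+r}\|v\|^2$.

*Step 5: expectations.* Insert this bound and (20) into (19), and take expectations. By (16) and the Cauchy–Schwarz inequality, $\mathbb E(\|u\|\|v\|)\le WUG$. This proves (13).

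By (15), $\|\bar y^t-y^0\|^2\le\gamma^2N^{2r}\,t\,\|v\|^2$. Since $\sigma$ is independent of the run,
$$\mathbb E\|\bar y^\sigma-y^0\|^2\le\gamma^2N^{2r}\,(\mathbb E\sigma)\,WG^2\le\Gamma^2G^2.$$
Now (1), with $x=\bar y^\sigma$ and $y=y^0$, and the Cauchy–Schwarz inequality give (14). ∎

### B.2 Proof of Theorem 1

We prove a version with a random starting point, which is needed again in Appendix C.

**Lemma 2.** *Let Assumption 1 hold, and let $h$ be $(\rho,\varepsilon,\delta)$-aligned with $\varepsilon^2\le2L\delta$. Let $x^0$ be square-integrable with $\mathbb Ef(x^0)-f^*\le\delta$, and let $r\in[0,r_*)$. Then Algorithm 1 with parameters (9) returns a square-integrable $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$, at cost at most $45L\delta/(\eta^2\varepsilon^2N^r)$.*

**Proof.** We have $0<\eta\le1$ and $\hat\ell\le L$, so $N\ge1$. The parameters (9) give
$$(1+r)L+5r\ell N^{1+r}\le4L,\qquad\Gamma=\frac\eta{8\hat\ell},\qquad\ell\Gamma\le1,\qquad\beta_2\Gamma\le\frac\eta8,\qquad\chi\ge\gamma W\ge\frac{\eta N}{16L}.$$

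Define $x^0,\dots,x^K$ by the recursion in step 2 of Algorithm 1, regardless of $J$. Put $e_k=\mathbb Ef(x^k)-f^*-\delta$, so that $e_0\le0$ and $e_K\ge-\delta$. Let $U_k,G_k,I_k$ be the quantities of Lemma 1 for a run from $x^k$, and put $S_k=U_k^2+G_k^2$.

By (14), this run satisfies $\mathbb Ef(\bar y^\sigma)-f^*-\delta\le e_k+\Gamma S_k$. Each $h^t$ is a fresh call at $\bar y^t$, and $\sigma$ is independent of the run. So we may average (5) at $x=\bar y^\sigma$, which gives
$$I_k\ge\left(\frac\rho2-\frac\eta8\right)S_k+\beta_1(U_k^2-\varepsilon^2)-\beta_2e_k.$$
Insert this into (13), and use $U_kG_k\le S_k/2$ and $\rho-\sin\pi r=\eta$:
$$e_{k+1}-e_k\le\chi\left(-\frac{3\eta}8S_k-\beta_1(U_k^2-\varepsilon^2)+\beta_2e_k+\frac\eta4G_k^2\right).$$
The total coefficient of $G_k^2$ is negative. Dropping that term, we get
$$e_{k+1}\le(1+\chi\beta_2)e_k-\chi\left(\beta_1+\frac{3\eta}8\right)(U_k^2-\varepsilon^2)-\frac{3\eta}8\chi\varepsilon^2.$$

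Multiply by $\omega_k=(1+\chi\beta_2)^{-k-1}$ and sum over $k<K$. The terms with $e_k$ telescope, and $\sum_{k<K}\omega_k\ge K\omega_{K-1}$. Hence
$$\chi\left(\beta_1+\frac{3\eta}8\right)\sum_{k<K}\omega_k(U_k^2-\varepsilon^2)\le\omega_{K-1}\left(\delta-\frac{3\eta}8\chi\varepsilon^2K\right)\le\omega_{K-1}\,\delta\left(1-\frac{129}{128}\right)<0.$$
Since $\mathbb P(J=k)\propto\omega_k$, this gives $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$.

Computing $y^\tau$ takes $\tau$ calls, and computing $\bar y^\sigma$ takes $\sigma$ calls. By (8) and $N^{1+r}\le2L\delta/\varepsilon^2$, the cost is at most
$$(K-1)N^{1-r}+N\le\frac{43L\delta}{\eta^2\varepsilon^2N^r}+\frac{2L\delta}{\varepsilon^2N^r}\le\frac{45L\delta}{\eta^2\varepsilon^2N^r}.\qquad∎$$

In Theorem 1 we have $\varepsilon^2<\|\nabla f(x^0)\|^2\le2L\delta^0$. So Claim 1 and Lemma 2 apply with $\delta=\delta^0$. Since $N^{-r}=(\hat\ell/L)^{r/(1+r)}$, the cost is at most (10). ∎

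### B.3 Proof of Corollary 1

Assumption 2 at $x^0$ gives $b\le M$, so $r$ is well defined. The mean of $n$ independent calls has second moment at most $\|\mathbb Eg(x)\|^2+\frac1n\mathbb E\|g(x)\|^2$. It therefore satisfies Assumption 2 with $(A,B,C)$ replaced by $(A/n,\ M^2+B/n,\ C/n)$.

For $n=\lceil B_\varepsilon/M^2\rceil$, formula (6) gives $\rho\ge b/(\sqrt2M)$. Hence $\rho-\sin\pi r\ge b/(5M)$. Multiply (10) by $n\le(M^2+B_\varepsilon)/M^2$. ∎

## Appendix C. PŁ condition: proof of Theorem 2

We have $2\mu\varepsilon<2\mu\delta^0\le\|\nabla f(x^0)\|^2\le2L\delta^0$. In particular, $\mu\le L$.

By Assumption 4, Assumption 2 also holds with $(A,B)$ replaced by $(0,\ B+A/\mu)$. Apply Claim 1(i) to these constants, with accuracy $\sqrt{2\mu\varepsilon}$. It gives an estimator $h$ satisfying (5) with the stated $\rho$ and with $\beta_2=0$.

Since $\beta_1\ge0$ and $\beta_2=0$, inequality (5) remains true for any larger accuracy parameter and any $\delta$. So $h$ is $(\rho,\sqrt{\mu\delta},\delta)$-aligned for every $\delta\ge2\varepsilon$. Under Assumption 3, the same follows from Claim 1(ii).

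Suppose the current point has expected gap at most $\delta$, where $\delta\ge2\varepsilon$. Lemma 2 returns a point with $\mathbb E\|\nabla f\|^2\le\mu\delta$. By Assumption 4, its expected gap is at most $\delta/2$. The cost of this stage is at most
$$\frac{45}{\eta^2}\,\kappa\left(\frac{\max\{\ell,\mu/2\}}{L}\right)^{\frac r{1+r}}.$$
Performing the stages $\delta=2^j\varepsilon$ for $j=\lceil\log_2(\delta^0/\varepsilon)\rceil,\dots,1$ proves (11). ∎

## Appendix D. Strongly convex case

### D.1 Proof of Corollary 2

Take $\ell=0$ and $r=r_*-1/\log\kappa$ in (11). The power of $\kappa$ is then $\kappa^{1/(1+r)}\le e\,\kappa^{1/(1+r_*)}$. By the mean value theorem,
$$\rho-\sin\pi r\ge\frac{\pi\cos\pi r_*}{\log\kappa}=\frac{\pi\sqrt{1-\rho^2}}{\log\kappa}.$$
The bound follows because $45e/\pi^2<13$. Under Assumption 3, $r_*=\frac12-\frac1\pi\arcsin\alpha$, which gives the stated exponent. ∎

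### D.2 A family of hard instances

The next lemma is the construction of Vasin and Gasnikov (2026), stated for a general region. We include a short proof.

**Lemma 3.** *Let $E$ be a region as in Section 6.3, and let $T\ge1$. There are $\zeta_1,\dots,\zeta_n\in E$ with the following property. For any $\lambda_1,\dots,\lambda_n>0$ and $s>0$, define on $\mathbb C^n=\mathbb R^{2n}$*
$$f(x)=\frac12\sum_j\lambda_j|x_j|^2,\qquad g(x)=(s\zeta_jx_j)_j.$$
*Then there is $x^0$ with $\|\nabla f(x^0)\|=1$ from which every linear-span method satisfies $\|\nabla f(x^t)\|^2\ge\xi_E^{2T}$ for all $t\le T$.*

**Proof.** Since $E$ is a Jordan region, $\Psi_E$ extends continuously to the unit circle and maps it into $E$. Let $\omega$ be the image under $\Psi_E$ of the Poisson measure of the point $\xi_E$.

Let $P$ be a polynomial of degree at most $T$ with $P(0)=1$. The function $z^TP(\Psi_E(z))$ is holomorphic in the disc, continuous on its closure, and equal to $\xi_E^T$ at $\xi_E$. The Poisson formula and Jensen's inequality give $\int|P|^2d\omega\ge\xi_E^{2T}$.

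The vector of moments $\big(\int\zeta^i\bar\zeta^k\,d\omega\big)_{i,k\le T}$ lies in the convex hull of the compact set $\{(\zeta^i\bar\zeta^k)_{i,k\le T}:\zeta\in E\}$. So some finitely supported probability measure on $E$, with atoms $\zeta_j$ and masses $\omega_j$, has the same moments. Thus $\sum_j\omega_j|P(\zeta_j)|^2\ge\xi_E^{2T}$ for all such $P$.

Put $x_j^0=\sqrt{\omega_j}/\lambda_j$. By induction on $t$, a linear-span method has $x_j^t=P(\zeta_j)x_j^0$ for all $j$, for some polynomial $P$ of degree at most $t$ with $P(0)=1$. Hence $\|\nabla f(x^t)\|^2=\sum_j\omega_j|P(\zeta_j)|^2$. ∎

### D.3 Proof of Theorem 3

**(i)** Let $H$ be the Hessian, $u^t=\nabla f(x^t)$ and $e^t=g(x^t)-u^t$. By (12),
$$u^t=u^0+H\sum_{s<t}\psi_{t-s}(u^s+e^s).$$
For the formal power series $\mathbf u=\sum_t\xi^{-t}u^tz^t$ and $\mathbf e=\sum_t\xi^{-t}e^tz^t$, this reads
$$\mathbf u=\frac{u^0}{1-z/\xi}+\frac{H(\mathbf u+\mathbf e)}{\Psi(z)}.$$
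Project onto the eigenspace of an eigenvalue $\lambda$ and solve:
$$\mathbf u_\lambda=F_\lambda u^0_\lambda+\frac1\alpha S_\lambda\mathbf e_\lambda,\qquad S_\lambda(z)=\frac{\alpha\lambda}{\Psi(z)-\lambda},\qquad F_\lambda(z)=\frac{\xi\,(\alpha+S_\lambda(z))}{\alpha\,(\xi-z)}.$$

Since $\Psi$ avoids $D$, the function $S_\lambda$ is holomorphic in the unit disc with $|S_\lambda|<1$. Also $S_\lambda(0)=0$ and $S_\lambda(\xi)=-\alpha$. The Schwarz lemma, applied at $0$ and at $\xi$, gives
$$|S_\lambda(z)|\le|z|,\qquad|\alpha+S_\lambda(z)|\le2\left|\frac{\xi-z}{1-\xi z}\right|.$$

By the first bound, multiplication by $S_\lambda(z)/z$ is a contraction of the Hardy space. The coefficients of $S_\lambda\mathbf e_\lambda$ of degree at most $T$ depend only on those of $\mathbf e_\lambda$ of degree at most $T-1$. So the Euclidean norm of the former is at most that of the latter.

By the second bound, $F_\lambda$ is holomorphic and $|F_\lambda(z)|\le2/(\alpha|1-\xi z|)$. So its coefficient sequence has norm at most $2/(\alpha\sqrt{1-\xi^2})$.

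Put $R_T^2=\sum_{t\le T}\xi^{-2t}\,\mathbb E\|u^t\|^2$ and $R_{-1}=0$. Summing over the orthogonal eigenspaces and using Minkowski's inequality, we get
$$R_T\le\frac{2\|u^0\|}{\alpha\sqrt{1-\xi^2}}+\frac1\alpha\Big(\sum_{t<T}\xi^{-2t}\,\mathbb E\|e^t\|^2\Big)^{1/2}\le\frac{2\|u^0\|}{\alpha\sqrt{1-\xi^2}}+R_{T-1}.$$
The last step uses Assumption 3. Induction on $T$, together with $\mathbb E\|u^T\|^2\le\xi^{2T}R_T^2$, proves (i).

**(ii)** Apply Lemma 3 with $E=D$ and $s=1$. Choose $\lambda_j\in[\mu,L]$ with $|\zeta_j-\lambda_j|\le\alpha\lambda_j$. Then Assumption 3 holds.

**(iii)** Normalize hyperbolic distance so that $0$ and $t\in(0,1)$ are at distance $\log\frac{1+t}{1-t}$ in the unit disc. Then $\log\frac{1+\xi}{1-\xi}$ is the distance from $0$ to $\infty$ in the complement of $D$.

Put $\theta=\arcsin\alpha$, $\hat\mu=(1-\alpha)\mu$ and $\hat L=(1+\alpha)L$. The complement of $D$ contains the following three domains.

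- The disc $|\zeta|<\hat\mu$. In it, $0$ and $-\hat\mu/2$ are at distance $\log3$.
- The sector $|\arg(-\zeta)|<\pi-\theta$. The map $\zeta\mapsto(-\zeta)^\nu$ sends it onto the right half-plane, so in it $-\hat\mu/2$ and $-2\hat L$ are at distance $\nu\log(4\hat\kappa)$.
- The set $|\zeta|>\hat L$, including $\infty$. In it, $-2\hat L$ and $\infty$ are at distance $\log3$.

Hyperbolic distance does not increase when the domain grows. The triangle inequality and $\nu<1$ give
$$\frac{1+\xi}{1-\xi}\le9(4\hat\kappa)^\nu\le36\hat\kappa^\nu,$$
which is (iii). ∎

### D.4 Proof of Corollary 3

Put $\alpha=\sqrt{1-\rho^2}$ and $\theta=\arcsin\alpha=\arccos\rho$. Then $\nu=1/(1+2r_*)$.

*Upper bound.* Expanding the square gives
$$\mathbb E\left\|\tfrac bBg(x)-\nabla f(x)\right\|^2\le\alpha^2\|\nabla f(x)\|^2.$$
Apply Theorem 3 to the estimator $\frac bBg$. By part (iii), $1/(1-\xi)=O(\kappa^\nu)$. By part (i), $T=O(\kappa^\nu\log(\kappa/\varepsilon))$ calls suffice. Since $\varepsilon\le1/\kappa$, this is $O(\kappa^\nu\log(1/\varepsilon))$.

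*Lower bound.* Following Vasin and Gasnikov (2026), we use a lens. Let $E$ be the image of the closed sector $|\arg v|\le\theta$, including $0$ and $\infty$, under
$$\zeta=\frac{\mu+Lv}{1+v}.$$
Since $\operatorname{Re}v\ge0$, we have $\mu\le|\zeta|\le L$ on $E$. The arguments of $\mu+Lv$ and $1+v$ both lie between $0$ and $\arg v$, so $|\arg\zeta|\le\theta$ on $E$.

The points $\zeta=0$ and $\zeta=\infty$ correspond to $v=-1/\kappa$ and $v=-1$. The sector computation in D.3 shows that their hyperbolic distance is $\nu\log\kappa$. Hence $\xi_E=(\kappa^\nu-1)/(\kappa^\nu+1)$.

Apply Lemma 3 with $\lambda_j=|\zeta_j|$ and $s=\sqrt B$. Then
$$\|g(x)\|^2=B\|\nabla f(x)\|^2,\qquad\langle g(x),\nabla f(x)\rangle\ge\sqrt B\cos\theta\,\|\nabla f(x)\|^2=b\|\nabla f(x)\|^2,$$
so Assumption 2 holds with $A=C=c=0$.

A method of cost at most $T/2$ makes at most $T$ calls with probability at least $\frac12$. On this instance it therefore has $\mathbb E\|\nabla f(\hat x)\|^2\ge\frac12\xi_E^{2T}$. Since $\log(1/\xi_E)\le2/(\kappa^\nu-1)$, reaching accuracy $\varepsilon$ requires
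$$T\ge\frac{\kappa^\nu-1}4\log\frac1{2\varepsilon}.$$
This proves the lower bound for $\varepsilon\le\frac14$. For $\varepsilon>\frac14$ we have $\kappa<4$, so the claimed bound is a constant. It holds because the method must make a call with probability at least $1-\varepsilon\ge\frac12$. ∎
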